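\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand\cP{\mathbf{P}}
\newcommand\cPh{\mathbf{\Phi}}
\newcommand\cS{\mathbf{S}}
\newcommand\cD{\boldsymbol{\mathcal{D}}}
\newcommand\Lang{\mathcal{L}}

\begin{document}
\title{Disproving Termination of Ten Sole Combinatory Calculi by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A combinator is non-terminating if some term built from it alone has an
infinite reduction. Nakano and Iwami established this property for eight
combinators from Smullyan's book by means of tree automata found with a SAT
solver. We give a short proof that needs neither automata nor a computer.
For each combinator we name a number \(k\le4\) and a set \(G\) of terms,
defined by at most three clauses, such that every product \(g_1\cdots g_k\)
of members of \(G\) rewrites to a term that again contains such a product.
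The verification takes at most four rewrite steps per combinator.
The same argument disproves the termination of \(\cS_3\) and \(\cS_4\),
the two cases that they left open.
\end{abstract}

\section{Introduction}

Combinatory logic~\cite{Schoenfinkel,Curry} describes computation by
application and a few constants, the combinators, each governed by a rule
\(Zx_1\cdots x_n\to e\). Keeping a single combinator gives a
\emph{sole combinatory calculus}. Even then, termination is not easily read
off from the rule. The calculus of \(\cS xyz\to xz(yz)\) has infinite
reductions, and Waldmann~\cite{Waldmann} showed how to decide which of its
terms normalize. The rule \(\mathbf{J}xyzw\to xy(xwz)\) also duplicates a
variable, yet Probst and Studer~\cite{ProbstStuder} proved that it terminates.

This paper is about the ten combinators in Fig.~\ref{fig:combs}. They come
from Smullyan's book~\cite{Smullyan}, and their termination remained unsettled
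in a study by Iwami~\cite{Iwami}. Nakano and Iwami~\cite{NI} proved that all
of them except possibly \(\cS_3\) and \(\cS_4\) are non-terminating. Refining
a method of Endrullis and Zantema~\cite{EZ}, they had a SAT solver produce one
tree automaton for each of the eight combinators. These certificates are meant
for a machine: for \(\cPh_2\), the closure condition ranges over \(8^5\)
assignments of states to variables. Iwami and Nakano~\cite{IN} later gave
families of tree automata for a family of combinators that includes \(\cP\)
and for a family of \(\cS\)-like combinators due to Curry and
Feys.\footnote{We rely on the abstract of~\cite{IN} for this description.
The names \(\cS_1,\dots,\cS_4\) in the present paper always refer to
Fig.~\ref{fig:combs}.}

\begin{figure}[t]
\[
\begin{array}{r@{\;\to\;}l@{\qquad\quad}r@{\;\to\;}l}
\cP xyz & z(xyz) & \cP_3 xyz & y(xzy)\\
\cD_1 xyzw & xz(yw)(xz) & \cD_2 xyzw & xw(yz)(xw)\\
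\cPh xyzw & x(yw)(zw) & \cPh_2 xyzwv & x(ywv)(zwv)\\
\cS_1 xyzw & xyw(zw) & \cS_2 xyzw & xzw(yzw)\\
\cS_3 xyzwv & xy(zv)(wv) & \cS_4 xyzwv & z(xwv)(ywv)
\end{array}
\]
\caption{The ten rules}
\label{fig:combs}
\end{figure}

We prove that all ten combinators are non-terminating
(Theorem~\ref{thm:main}). We know of no earlier proof for \(\cS_3\) or
\(\cS_4\). The idea is to follow just one subterm, a product
\(g_1\cdots g_k\) of terms from a suitable set \(G\), and to discard whatever
a rewrite step builds around it. Only the outermost shape of \(g_1\) then
matters, so there is at most one case for each clause in the definition of
\(G\). An automaton must instead assign states to the surrounding material too,
and must respect every innermost step.

The underlying principle is known: our criterion is an instance of the weakly
closed sets of Endrullis and Zantema~\cite[Theorem~2]{EZ}. What we contribute
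is the choice of the sets \(G\). Their precursors, in work on \(\cS\) and in
the output of~\cite{NI}, are credited where the sets are introduced.

\section{Preliminaries}

Fix a combinator \(Z\) with a rule \(Zx_1\cdots x_n\to e\), where \(e\) is
built from \(x_1,\dots,x_n\) by application. \emph{Terms} are built from \(Z\)
and variables by application, which associates to the left. A term without
variables is \emph{ground}. A letter that abbreviates a term is treated as a
unit: if \(F=ZZZ\), then \(Fx=ZZZx\) and \(ZF=Z(ZZZ)\). We say that \(s\)
\emph{contains} \(t\) if \(t\) is a subterm of \(s\), possibly \(s\) itself.
In an application \(st\), the term \(t\) occurs \emph{as an argument}.

We write \(s\to t\) if \(t\) results from \(s\) by replacing one instance of
\(Zx_1\cdots x_n\) with the corresponding instance of \(e\), and \(s\to^+t\)
for one or more such steps. A term \emph{diverges} if an infinite reduction
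starts from it, and \(Z\) is \emph{non-terminating} if some term diverges.

For a set \(G\) of ground terms, \(G^k\) is the set of \emph{products}
\(g_1g_2\cdots g_k\) with all \(g_i\in G\). We define sets by grammars. For
example, \(G::=A\mid FG\) denotes the least set that has \(A\) as a member
and has \(Fg\) as a member whenever it has \(g\).

\section{Non-termination of sole combinatory calculus}

All our proofs establish the following property.

\begin{definition}\label{def:rep}
Let \(k\ge2\). A set \(G\) of ground terms is \emph{\(k\)-reproducing} if,
for all \(g_1,\dots,g_k\in G\) with \(g_1\notin G^2\), we have
\(g_1\cdots g_k\to^+u\) for some term \(u\) containing a member of \(G^k\).
\end{definition}

\begin{lemma}\label{lem:crit}
If \(G\) is \(k\)-reproducing, then every member of \(G^k\) diverges.
\end{lemma}
\begin{proof}
Let \(s\) contain a member of \(G^k\), and let \(g_1\cdots g_k\) be a smallest
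one that it contains. Then \(g_1\notin G^2\), since \(g_1=hh'\) with
\(h,h'\in G\) would give the smaller member \(hh'g_2\cdots g_{k-1}\).
Rewriting \(g_1\cdots g_k\) inside \(s\), we obtain \(s\to^+s'\), where \(s'\)
again contains a member of \(G^k\). This can be repeated forever. \qed
\end{proof}

\section{Disproving termination of combinators by reproducing sets}

This section gives reproducing sets of three kinds and then collects the
resulting counterexamples. In each case, \(A\) denotes the initial member of
the set.

\subsection{Disproving termination with an iterated prefix}

The first sets have the form \(\{A,FA,F(FA),\dots\}\). Applying \(A\) to a
term puts one more \(F\) on that term and duplicates the result. The \(F\)'s
on the front copy are then peeled off until \(A\) is in front again.

\begin{lemma}\label{lem:prefix}
For \(Z\in\{\cS_1,\cPh,\cPh_2,\cS_3\}\), let \(k\), \(F\) and \(A\) be as in
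the table below. Then \(G::=A\mid FG\) is \(k\)-reproducing.
\end{lemma}
\begin{proof}
Each entry in the last two columns is a single use of the rule of \(Z\).
\[
\renewcommand\arraystretch{1.25}
\begin{array}{l@{\;\;}|@{\;\;}c@{\quad}l@{\quad}l@{\;\;}|@{\;\;}l@{\quad}l}
\hline
Z & k & F & A & Ax\to{} & \text{step for }F\\
\hline
\cS_1  & 2 & ZZZ  & Z(ZZ)ZF     & Fx(Fx)    & Fxy\to ZZy(xy)\\
\cPh   & 2 & ZZZ  & ZFFF        & F(Fx)(Fx) & Fxy\to Z(Zy)(xy)\\
\cPh_2 & 3 & ZZZ  & ZF(ZZ)(ZZ)Z & F(Fx)(Fx) & Fxyz\to Z(Zyz)(xyz)\\
\cS_3  & 2 & ZZZZ & Z(ZZZ)ZFF   & F(Fx)(Fx) & Fxy\to ZZ(Zy)(xy)\\
\hline
\end{array}
\]
If \(g_1=A\), then \(g_1g_2\) rewrites to a member of \(G^2\), so
\(g_1\cdots g_k\) rewrites to a member of \(G^k\). If \(g_1=Fg\) with
\(g\in G\), then \(g_1\cdots g_k\) rewrites to a term containing
\(gg_2\cdots g_k\in G^k\). \qed
\end{proof}

This mechanism is known for \(\cS\), with \(F=\cS\cS\) and \(A=\cS FF\); see,
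for example, Sun~\cite[Section~2.1]{Sun}. It is also close to Payet's recurrent
pairs~\cite{Payet}. The counterexample for \(\cPh\) found in~\cite{NI} already
has the shape \(\cPh FFF(\cPh FFF)\), with \(F=\cPh\cPh(\cPh\cPh)\).

\subsection{Disproving termination with a set closed under application}

The second set works for every rule of a certain shape. The rules of
\(\cD_1\), \(\cD_2\) and \(\cS_2\) have this shape with \(n=4\).

\begin{lemma}\label{lem:app}
Let the rule be \(Zx_1\cdots x_n\to x_1e_2\cdots e_n\) with \(n\ge3\), and
suppose that neither \(x_1\) nor \(x_2\) occurs as an argument anywhere in the
right-hand side. Let \(A=ZZZ\). Then \(G::=A\mid ZG\mid GG\) is
\(n\)-reproducing.
\end{lemma}
\begin{proof}
Since \(g_1\notin G^2\), there are two cases. If \(g_1=Zg\) with \(g\in G\),
then \(Zgg_2\cdots g_n\) rewrites to the right-hand side with members of \(G\)
substituted for all variables. This term is in \(G^n\), because \(G\) is
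closed under application.

If \(g_1=ZZZ\), then
\[
ZZZg_2\cdots g_n\to(Ze_2')\,e_3'\cdots e_n'\,g_n,
\]
where the prime substitutes \(Z,Z,g_2,\dots,g_{n-1}\) for \(x_1,\dots,x_n\).
As \(x_1\) and \(x_2\) are never arguments, each \(e_i'\) is built from members
of \(G\) by application and by prefixing \(Z\). Hence each \(e_i'\) is in
\(G\), and the reduct is in \(G^n\). \qed
\end{proof}

For \(\cS\), the lemma gives the known divergence of
\(\cS\cS\cS(\cS\cS\cS)(\cS\cS\cS)\), and it is in the spirit of Waldmann's
\(QQQ\)-criterion~\cite{Waldmann}; see also~\cite[Example~7]{EZ}. The
automata for \(\cD_1\) and \(\cD_2\) in~\cite{NI} each have a state closed
under the same two operations, which suggested our set.

\subsection{Disproving termination with a unary and a binary prefix}

For the remaining combinators we compute one reduction for each clause of the
grammar. The letters \(a,b,g,h\) range over \(G\), and the member of \(G^k\)
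required by Definition~\ref{def:rep} is underlined.

\begin{lemma}\label{lem:P}
Let \(Z\in\{\cP,\cP_3\}\) and \(A=Z(ZZ)Z\). Then \(G::=A\mid ZZG\mid ZGG\) is
\(2\)-reproducing.
\end{lemma}
\begin{proof}
The reductions for \(\cP\) are on the left and those for \(\cP_3\) on the
right.
\begin{align*}
Aa &\to a(ZZZa)\to a(\underline{a(ZZa)}) &
Aa &\to Z(ZZaZ)\to Z(\underline{a(ZZa)})\\
ZZga &\to \underline{a(Zga)} &
ZZga &\to \underline{g(Zag)}\\
Zgha &\to a(\underline{gh}\,a) &
Zgha &\to h(\underline{ga}\,h)
\end{align*}
These cover the three possible forms of \(g_1\). \qed
\end{proof}

The next lemma completes the list; it is not needed for the eight combinators
of~\cite{NI}.

\begin{lemma}\label{lem:S4}
Let \(Z=\cS_4\), \(H=ZZ\), \(F=ZHH\) and \(A=Z(ZH)(ZH)FH\). Then
\(G::=A\mid FG\mid HGG\) is \(3\)-reproducing.
\end{lemma}
\begin{proof}
For the three possible forms of \(g_1\) we have
\[
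Aab\to\underline{F(Fa)(Fa)b},\qquad
Fgab\to\underline{g(Hab)(Hab)},\qquad
Hghab\to h(Zab)(\underline{gab}).
\]
The three factors of the first reduct are \(F(Fa)\), \(Fa\) and \(b\). \qed
\end{proof}

\subsection{Counterexamples for the ten combinators}

\begin{theorem}\label{thm:main}
Each combinator \(Z\) in Fig.~\ref{fig:combs} is non-terminating. More
precisely, with \(k\) and \(A\) as in Table~\ref{tab:results}, the product
\(A\cdots A\) of \(k\) copies of \(A\) diverges.
\end{theorem}
\begin{proof}
The lemma named in the table gives a \(k\)-reproducing set with \(A\) as a
member. Apply Lemma~\ref{lem:crit}. \qed
\end{proof}

\begin{table}[t]\centering
\caption{The product of \(k\) copies of \(A\) diverges.}
\label{tab:results}
\renewcommand\arraystretch{1.15}
\begin{tabular}{l@{\quad}|@{\quad}c@{\quad}l@{\quad}c}
\hline
\(Z\) & \(k\) & \(A\) & Lemma\\
\hline
\(\cP,\cP_3\) & 2 & \(Z(ZZ)Z\) & \ref{lem:P}\\
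\(\cD_1,\cD_2,\cS_2\) & 4 & \(ZZZ\) & \ref{lem:app}\\
\(\cS_1\) & 2 & \(Z(ZZ)Z(ZZZ)\) & \ref{lem:prefix}\\
\(\cPh\) & 2 & \(Z(ZZZ)(ZZZ)(ZZZ)\) & \ref{lem:prefix}\\
\(\cPh_2\) & 3 & \(Z(ZZZ)(ZZ)(ZZ)Z\) & \ref{lem:prefix}\\
\hline
\(\cS_3\) & 2 & \(Z(ZZZ)Z(ZZZZ)(ZZZZ)\) & \ref{lem:prefix}\\
\(\cS_4\) & 3 & \(Z(Z(ZZ))(Z(ZZ))(Z(ZZ)(ZZ))(ZZ)\) & \ref{lem:S4}\\
\hline
\end{tabular}
\end{table}

The proof above uses no outside result. Like the counterexamples
of~\cite{NI}, ours moreover have no normal form. Indeed, each rule in
Fig.~\ref{fig:combs} is orthogonal (left-linear and without overlaps) and
non-erasing (every variable occurs on the right). Church's theorem states that
in an orthogonal non-erasing rewriting system, a term that has a normal form
does not diverge~\cite[Section~4.8]{Terese}.

\section{Concluding remark}

The eight non-termination results of Nakano and Iwami, together with their two
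open cases, follow from one elementary criterion and a few rewrite steps.
Lemma~\ref{lem:app} also covers infinitely many other rules, among them
\(Zxyz_1\cdots z_m\to xz_1\cdots z_m(yz_1\cdots z_m)\) for every \(m\ge1\).
The other sets were chosen by inspecting the rules, and we offer no procedure
for finding them. We do not know whether every non-terminating combinator has
a non-empty reproducing set given by a regular tree grammar.

\appendix
\section{The two general statements on tree automata}

The method of~\cite{NI} rests on two general statements, Theorem~4 and Lemma~5
of that paper. Theorem~\ref{thm:main} needs neither, but for completeness we
record short proofs of both.

Let \(R\) be a term rewriting system. For a non-deterministic bottom-up tree
automaton, let \(\Lang(q)\) be the set of ground terms that have a run with
state \(q\) at the root. A \emph{TDA} accepts a non-empty set of reducible
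terms, and each of its sets \(\Lang(q)\) is closed under rewriting. A
\emph{TDA-S} has one final state \(q_F\) and satisfies three conditions.
\begin{itemize}
\item The state \(q_F\) is a sink: every \(f(q_1,\dots,q_n)\) with some
\(q_i=q_F\) has a transition to \(q_F\) and to no other state.
\item The set \(\Lang(q_F)\) is non-empty and consists of reducible terms.
\item Every innermost step from \(\Lang(q)\) leads into
\(\Lang(q)\cup\Lang(q_F)\).
\end{itemize}

\begin{proposition}[\cite{NI}]
(1) If \(R\) has a TDA-S, then \(R\) is non-terminating.
(2) If \(R\) has a TDA, then it has a TDA-S with the same set of states.
\end{proposition}
\begin{proof}
(1) A term in \(\Lang(q_F)\) has a redex, hence an innermost one. Contracting
it leads back into \(\Lang(q_F)\), and this can be repeated forever.

(2) As in~\cite{NI}, we turn a final state into a sink. Write \(\Lang_0(q)\)
for the languages of the TDA, and choose a final state \(q_F\) with
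\(\Lang_0(q_F)\ne\emptyset\). Make it the only final state, and replace the
transitions having \(q_F\) as an argument by the sink transitions. An old run
becomes a new run when all ancestors of nodes labelled \(q_F\) are relabelled
\(q_F\). Hence \(\Lang_0(q)\subseteq\Lang(q)\cup\Lang(q_F)\) for all \(q\),
and in particular \(\Lang(q_F)\ne\emptyset\).

Take a new run on a term \(t\), and call a node \emph{upper} if it uses a sink
transition. Ancestors of upper nodes are upper, so the subterm at any other
node carries an old run. Descending from an upper node along children labelled
\(q_F\), we reach a proper subterm in \(\Lang_0(q_F)\), which is reducible.
Thus every term in \(\Lang(q_F)\) is reducible, and no innermost redex is at
an upper node. An innermost step \(t\to u\) therefore takes place within a
maximal subterm \(s\) whose root is not upper. If that root has label \(p\),
the reduct of \(s\) lies in \(\Lang_0(p)\subseteq\Lang(p)\cup\Lang(q_F)\).
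This settles the case \(s=t\). Otherwise the transitions above \(s\) are sink
transitions, which still apply if \(p\) is kept or is replaced by \(q_F\).
Hence \(u\in\Lang(q_F)\). \qed
\end{proof}

\end{document}
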